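\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vxp}{\vec{x}\,'}
\newcommand{\va}{\vec{a}}
\newcommand{\ctx}{\check{\phi}}
\newcommand{\rest}{\hat{\phi}}
\newcommand{\mf}{\mathit{mf}}
\newcommand{\run}[1]{\vx \longrightarrow^{n}_{#1} \vxp}
\newcommand{\diverge}[1]{\vx \longrightarrow^{\infty}_{#1} \bot}
\newcommand{\prob}[3]{\llbracket\, #1 \mid #2 \mid #3 \,\rrbracket}
\newcommand{\mat}[1]{\left(\begin{smallmatrix} #1 \end{smallmatrix}\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

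\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}

\title{A Direct Correctness Proof for Modular\\ Loop Acceleration and Non-Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The calculus of Frohn and Fuhs accelerates a deterministic single-path integer loop by treating its guard piece by piece.
  Its correctness theorem says that sound steps yield an under-approximation of the loop and that exact steps yield an exact description.
  A second theorem says that a variant of the calculus yields a certificate of non-termination whenever its result is satisfiable.
  The known proof introduces three invariants of intermediate problems and shows that each is preserved.
  We prove all three claims at once, without such invariants, by looking at the first step whose piece of the guard is violated along the orbit.
  We also give short proofs for the individual techniques that Frohn and Fuhs use in the two calculi.
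  All of those based on monotonicity or eventual monotonicity follow from a single one-line induction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Loop acceleration replaces a loop by a formula that describes $n$ iterations at once, where $n$ is a variable.
It has been used to find deep counterexamples \cite{klw,abmc}, to derive lower runtime bounds \cite{metering}, and to disprove termination \cite{fmcad}.
For deterministic single-path loops over the integers, Frohn \cite{tacas} and Frohn and Fuhs \cite{ff} developed a calculus in which several acceleration techniques share the work.
Each step handles some clauses of the guard and may take the clauses of the earlier steps for granted.

The main theorem of \cite{ff} is the correctness of this calculus \cite[Thm.~5]{ff}.\footnote{Numbers of theorems and definitions refer to the arXiv versions of the cited papers.}
Once the whole guard has been handled by sound techniques, the resulting formula under-approximates the loop, and if the techniques are exact, it is equivalent to the loop.
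The theorem has a counterpart for non-termination \cite[Thm.~14]{ff}.

The proofs of these results are elementary.
However, they are indirect: they assign a meaning to every intermediate problem of a derivation and show that it is preserved, once for soundness, once for exactness, and once for non-termination.
The individual techniques then take seven further inductions on the number of iterations.

In this paper, we fix the start value first and consider only its orbit under the loop body.
The orbit does not depend on the guard, so it is the same for all steps of a derivation.
If the guard is violated on the relevant part of the orbit, then the first step with a violated clause contributes a false conjunct to the result.
Otherwise, every exact step contributes a true conjunct.
This is the entire argument, and it makes no difference whether the relevant part is finite or infinite.
We obtain both theorems under their original hypotheses, for arbitrary conditional techniques, and we use no result from \cite{ff} or elsewhere.
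The calculi, the techniques, and the statements about them are those of \cite{ff}; our contribution is limited to the proofs.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:calculus} contains the complete proof of the main theorem.
Sections~\ref{sec:conditional} to~\ref{sec:nonterm} treat the individual techniques in the same style.
Section~\ref{sec:related} compares our proofs with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

A \emph{loop} $\langle \phi, \va \rangle$ is a program
\[
  \mathbf{while}\ \phi\ \mathbf{do}\ \vx \leftarrow \va(\vx)
\]
with integer variables $\vx = (x_1,\ldots,x_d)$ and an \emph{update} $\va = (a_1,\ldots,a_d) : \ZZ^d \to \ZZ^d$.
Its \emph{guard} $\phi$ is a quantifier-free formula with atoms $e(\vx) > 0$, where the expressions $e$ take real values.
As in \cite{ff}, the class of admissible expressions is left open.
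For acceleration, it is assumed to contain a closed form of the $n$-fold iterate $\va^n(\vx)$.
Formulas are in conjunctive normal form and are also read as sets of clauses, so union is conjunction and $\top$ is the empty set.

We keep $\va$ fixed and vary the guard.
We write $\run{\chi}$ if the loop $\langle \chi, \va \rangle$ leads from $\vx$ to $\vxp$ in $n$ iterations, and $\diverge{\chi}$ if it runs forever from $\vx$.

\begin{definition}[Approximation, Equivalence, Certificate \cite{ff}]
  A formula $\psi(\vx,n,\vxp)$ \emph{approximates} $\langle \phi,\va \rangle$ if it implies $\run{\phi}$ for all $\vx,\vxp \in \ZZ^d$ and $n > 0$.
  If the converse holds as well, then $\psi$ is \emph{equivalent} to the loop.
  A satisfiable formula $\psi(\vx)$ that implies $\diverge{\phi}$ for all $\vx \in \ZZ^d$ is a \emph{certificate of non-termination}.
\end{definition}

Given a start value $\vx$, we say that $\chi$ \emph{holds at time} $m \in \NN$ if $\chi(\va^m(\vx))$ is true.
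For a \emph{horizon} $N \in \{1,2,\ldots\} \cup \{\infty\}$, let $\Box_N \chi$ mean that $\chi$ holds at all times $0 \leq m < N$.
A loop tests its guard before each iteration, so
\begin{equation}
  \label{eq:orbit}
  \begin{aligned}
    \run{\chi} &\iff \vxp = \va^n(\vx) \land \Box_n \chi,\\
    \diverge{\chi} &\iff \Box_\infty \chi.
  \end{aligned}
\end{equation}

\section{Correctness of the Calculi}
\label{sec:calculus}

We first recall the two calculi.
Their building blocks analyze a piece $\chi$ of the guard in a \emph{context} $\ctx$, which is another formula over $\vx$.

\begin{definition}[Conditional Techniques \cite{ff}]
  \label{def:techniques}
  A \emph{conditional acceleration technique} is a partial function that maps pairs $(\langle \chi,\va \rangle, \ctx)$ to quantifier-free formulas $\theta(\vx,n,\vxp)$.
  It is \emph{sound} if each of its results satisfies \eqref{eq:sound}, and \emph{exact} if each satisfies both \eqref{eq:sound} and \eqref{eq:exact}, for all $\vx,\vxp \in \ZZ^d$ and $n>0$:
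  \begin{align}
    (\run{\ctx}) \land \theta &\implies \run{\chi}, \label{eq:sound}\tag{sound}\\
    \run{\chi \land \ctx} &\implies \theta. \label{eq:exact}\tag{exact}
  \end{align}
  A \emph{conditional non-termination technique} instead returns quantifier-free formulas $\theta(\vx)$ such that, for all $\vx \in \ZZ^d$,
  \begin{equation}
    (\diverge{\ctx}) \land \theta \implies \diverge{\chi}. \label{eq:nt}\tag{nt}
  \end{equation}
\end{definition}

\begin{definition}[The Calculi \cite{ff}]
  A \emph{step} has the form
  \[
    \prob{\psi}{\ctx}{\rest} \quad\text{to}\quad \prob{\psi \cup \theta}{\ctx \cup \chi}{\rest \setminus \chi},
  \]
  where $\emptyset \neq \chi \subseteq \rest$ and $\theta$ is the result of a technique on $(\langle \chi,\va \rangle,\ctx)$.
  It is written $\leadsto$, $\leadsto_e$, or $\leadsto_{nt}$ if that technique is a sound conditional acceleration technique, an exact one, or a conditional non-termination technique, respectively.
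\end{definition}

Parts (a) and (b) of the following theorem are \cite[Thm.~5]{ff}, and part (c) is \cite[Thm.~14]{ff}.

\begin{theorem}[Correctness]
  \label{thm:main}
  Let $\langle \phi,\va \rangle$ be a loop.
  \begin{enumerate}
  \item If $\prob{\vxp = \va^n(\vx)}{\top}{\phi} \leadsto^* \prob{\psi}{\ctx}{\top}$, then $\psi$ approximates the loop.
  \item If $\prob{\vxp = \va^n(\vx)}{\top}{\phi} \leadsto_e^* \prob{\psi}{\ctx}{\top}$, then $\psi$ is equivalent to the loop.
  \item If $\prob{\top}{\top}{\phi} \leadsto_{nt}^* \prob{\psi}{\ctx}{\top}$ and $\psi$ is satisfiable, then $\psi$ is a certificate of non-termination for the loop.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let the steps handle $\chi_1,\ldots,\chi_k$ with results $\theta_1,\ldots,\theta_k$.
  So $\phi \equiv \bigwedge_i \chi_i$, step $i$ has the context $\ctx_i = \bigwedge_{j<i} \chi_j$, and $\psi$ is the initial formula conjoined with all $\theta_i$.
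  Fix values for the variables.
  In (a) and (b), put $N = n > 0$ and assume $\vxp = \va^n(\vx)$, as otherwise $\psi$ and $\run{\phi}$ are both false.
  In (c), put $N = \infty$.
  By \eqref{eq:orbit}, we may now read every arrow with guard $\chi$ as $\Box_N \chi$.

  If $\Box_N \phi$ is false, take the least $i$ for which $\Box_N \chi_i$ is false.
  Then $\Box_N \ctx_i$ is true, so $\theta_i$ is false by \eqref{eq:sound} or \eqref{eq:nt}, and hence $\psi$ is false.
  This proves (a), (c), and one half of (b).

  If $\Box_N \phi$ is true, then so is every $\Box_N(\chi_i \land \ctx_i)$.
  In (b), every $\theta_i$ is then true by \eqref{eq:exact}, and hence $\psi$ is true.
\end{proof}

\section{Conditional Acceleration Techniques}
\label{sec:conditional}

Theorem~\ref{thm:main} holds for all techniques that satisfy Definition~\ref{def:techniques}.
We now show that the concrete techniques of \cite{ff} do so.
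Those for acceleration have the form
\[
  (\langle \chi,\va \rangle,\ctx) \mapsto \big(\vxp = \va^n(\vx) \land \eta\big)
\]
and are defined whenever certain implications are valid, i.e., true for all $\vx \in \ZZ^d$.
We call $\eta$ a \emph{sound} or \emph{exact condition} if this technique is sound or exact.

In all remaining proofs, \emph{we fix $\vx$ and a horizon $N$ with $\Box_N \ctx$, and we only consider times $m < N$.}
By \eqref{eq:orbit}, soundness then amounts to $\eta \Rightarrow \Box_N \chi$ and exactness to $\eta \Leftrightarrow \Box_N \chi$, both for $N = n$.
Call a formula $\delta$ \emph{persistent} if $\ctx(\vx) \land \delta(\vx) \Rightarrow \delta(\va(\vx))$ is valid.

\begin{lemma}[Persistence]
  \label{lem:persist}
  A persistent formula that holds at some time holds at all later times.
  Equivalently, if it fails at some time, then it fails at all earlier times.
\end{lemma}

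\begin{proof}
  At each time $m$, $\ctx$ holds, so the formula carries over from $m$ to $m+1$.
\end{proof}

\begin{theorem}[Monotonic Increase and Decrease {\cite[Thms.~7 and~8]{ff}}]
  \label{thm:monotonic}
  \leavevmode
  \begin{enumerate}
  \item If $\ctx(\vx) \land \chi(\vx) \Rightarrow \chi(\va(\vx))$ is valid, then $\chi(\vx)$ is an exact condition.
  \item If $\ctx(\vx) \land \chi(\va(\vx)) \Rightarrow \chi(\vx)$ is valid, then $\chi(\va^{n-1}(\vx))$ is an exact condition.
  \end{enumerate}
\end{theorem}

\begin{proof}
  In (a), $\chi$ is persistent, so it holds at all times iff it holds at time $0$.
  In (b), $\neg\chi$ is persistent, so $\chi$ fails at some time iff it fails at time $n-1$.
\end{proof}

\begin{example}
  The loop
  \[
    \mathbf{while}\ x_1 > 0 \land x_2 > 0\ \mathbf{do}\ \mat{x_1\\x_2} \leftarrow \mat{x_1 - x_2\\x_2 - 1}
  \]
  is accelerated exactly by using Theorem~\ref{thm:monotonic}(b) twice, first for $x_2>0$ and then, in this context, for $x_1>0$.
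  For $n=5$ and the start value $(0,1)$, the relevant part of the orbit is
  \[
    (0,1),\ (-1,0),\ (-1,-1),\ (0,-2),\ (2,-3).
  \]
  The clause $x_1>0$ is violated earliest, but it holds at time $4$, so its condition is true.
  The start value is rejected by the condition for $x_2>0$.
  This is why the proof of Theorem~\ref{thm:main} selects the first violated piece in the order of the derivation, and not in the order of time.
\end{example}

\begin{theorem}[Metering Functions {\cite[Thm.~9]{ff}}]
  \label{thm:metering}
  Let $\mf : \ZZ^d \to \QQ$ be such that
  \[
    \ctx(\vx) \land \chi(\vx) \Rightarrow \mf(\vx) - \mf(\va(\vx)) \leq 1
    \qquad\text{and}\qquad
    \ctx(\vx) \land \neg\chi(\vx) \Rightarrow \mf(\vx) \leq 0
  \]
  are valid.
  Then $n < \mf(\vx) + 1$ is a sound condition.
\end{theorem}

\begin{proof}
  Suppose that $\chi$ first fails at time $m<n$.
  Then $\mf$ drops by at most $1$ in each of the first $m$ iterations and is at most $0$ at time $m$.
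  Thus $\mf(\vx) \leq m \leq n-1$, so the condition is false.
\end{proof}

\section{Acceleration via Eventual Monotonicity}
\label{sec:eventual}

For eventual monotonicity, we apply Lemma~\ref{lem:persist} to the direction in which an expression moves.
In this section, $\chi = C_1 \land \ldots \land C_r$, and $e_j > 0$ is one of the disjuncts of the clause $C_j$.
So for soundness, it suffices to show that each $e_j$ is positive at all times.

\begin{theorem}[Eventual Decrease {\cite[Thm.~11]{ff}}]
  \label{thm:ev-dec}
  If
  \[
    \ctx(\vx) \land e_j(\vx) \geq e_j(\va(\vx)) \implies e_j(\va(\vx)) \geq e_j(\va^2(\vx))
  \]
  is valid for every $j$, then $\bigwedge_j \big( e_j(\vx) > 0 \land e_j(\va^{n-1}(\vx)) > 0 \big)$ is a sound condition.
  It is exact if $C_j \equiv (e_j > 0)$ for every $j$.
\end{theorem}

\begin{proof}
  Assume the condition, fix $j$, and put $u_m = e_j(\va^m(\vx))$.
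  The formula $e_j(\vx) \geq e_j(\va(\vx))$ is persistent.
  If it holds at time $m$, then it holds at all later times, so $u_m \geq \ldots \geq u_{n-1} > 0$.
  If it fails at time $m$, then it fails at all earlier times, so $u_m \geq \ldots \geq u_0 > 0$.
  This proves soundness.
  If $C_j \equiv (e_j>0)$ for every $j$, then the condition says that $\chi$ holds at times $0$ and $n-1$, which follows from $\Box_n\chi$.
\end{proof}

\begin{theorem}[Eventual Increase {\cite[Thm.~13]{ff}}]
  \label{thm:ev-inc}
  If
  \[
    \ctx(\vx) \land e_j(\vx) \leq e_j(\va(\vx)) \implies e_j(\va(\vx)) \leq e_j(\va^2(\vx))
  \]
  is valid for every $j$, then $\bigwedge_j 0 < e_j(\vx) \leq e_j(\va(\vx))$ is a sound condition.
\end{theorem}

\begin{proof}
  Assume the condition.
  The persistent formula $e_j(\vx) \leq e_j(\va(\vx))$ holds at time $0$ and thus at all times.
  With $u_m$ as above, we get $0 < u_0 \leq \ldots \leq u_m$ for every time $m$.
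\end{proof}

The unconditional versions \cite[Thms.~1, 2, 4, 10, and~12]{ff} of Theorems~\ref{thm:monotonic} to~\ref{thm:ev-inc} are the case $\ctx = \top$.

\section{Proving Non-Termination}
\label{sec:nonterm}

By \eqref{eq:orbit}, a formula $\eta(\vx)$ satisfies \eqref{eq:nt} if $\eta \Rightarrow \Box_N \chi$ holds under our standing assumption for $N = \infty$.
For an expression $e$, let $\mathit{cl}(e)$ consist of the variables that occur in $e(\va^m(\vx))$ for some $m \in \NN$.

\begin{theorem}[Non-Termination Techniques {\cite[Thms.~16--18]{ff}}]
  \label{thm:nt}
  In each of the following cases, $(\langle \chi,\va \rangle,\ctx) \mapsto \eta$ is a conditional non-termination technique.
  \begin{enumerate}
  \item The hypothesis of Theorem~\ref{thm:monotonic}\textup{(a)} holds and $\eta$ is $\chi(\vx)$.
  \item The hypothesis of Theorem~\ref{thm:ev-inc} holds and $\eta$ is $\bigwedge_j 0 < e_j(\vx) \leq e_j(\va(\vx))$.
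  \item $\chi$ and the $e_j$ are as at the beginning of Section~\ref{sec:eventual}, and $\eta$ is
    \[
      \bigwedge_j \Big( e_j(\vx) > 0 \land \bigwedge_{x_\ell \in \mathit{cl}(e_j)} x_\ell = a_\ell(\vx) \Big).
    \]
  \end{enumerate}
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:persist} and the proofs of Theorems~\ref{thm:monotonic}(a) and~\ref{thm:ev-inc} do not use that $N$ is finite, which gives (a) and (b).
  In (c), assume $\eta$ and let $m \in \NN$.
  Then $\vx$ and $\va(\vx)$ agree on all variables of $e_j \circ \va^m$, so $e_j(\va^{m}(\vx)) = e_j(\va^{m+1}(\vx))$.
  Hence $e_j$ keeps its positive initial value forever.
\end{proof}

\begin{remark}
  The infinite horizon in the proof of Theorem~\ref{thm:main} cannot be avoided by reading each non-termination step as an acceleration step.
  Take the update $x \leftarrow x-1$, the context $x>0$, and the piece $x-1>0$.
  The result $\top$ satisfies \eqref{eq:nt}, since the context never holds forever.
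  But $x' = x-n \land \top$ violates \eqref{eq:sound} for $x = n = 1$ and $x'=0$.
\end{remark}

\section{Related Work}
\label{sec:related}

We first discuss earlier proofs of the same statements and then the origin of the ideas that we use.

\subsection{Related Work on the Calculi}

The only proof of Theorem~\ref{thm:main} that we know of is the one in \cite{ff}, whose acceleration part also appears in the arXiv version of \cite{tacas}.
The later system description \cite{loat} appeals to these papers for correctness.
The recent extension to arrays \cite{arrays} uses the calculus to handle guards and concentrates on closed forms.

The proof in \cite{ff} defines \emph{consistent} and \emph{exact} acceleration problems and \emph{consistent} non-termination problems.
It verifies by three separate calculations that a step preserves each of these properties \cite[Lemma~2 and Thm.~14]{ff}, and it concludes by induction on the derivation.
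Choosing a least index is of course a form of induction, too, so our gain lies in what has to be defined and verified.
The three properties and their preservation are no longer needed, soundness and non-termination become one argument, and the converse implication for exactness needs no induction.

For the individual techniques, \cite{ff} carries out one induction for each of its Theorems~7, 8, 9, 13, and~16, and two for its Theorem~11.
Lemma~\ref{lem:persist} replaces six of them, and the first violation in the proof of Theorem~\ref{thm:metering} replaces the seventh.
The difference is largest for eventual decrease.
There, \cite{ff} locates the first maximum of the sequence $(u_m)$ and runs one induction backwards and one forwards from it.
The underlying idea, that a sequence which rises and then falls is smallest at one of its ends, is taken from \cite{tacas,ff}.
Our case distinction at time $m$ makes it unnecessary to find the maximum.

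\subsection{Related Work on Guards and Invariants}

The description \eqref{eq:orbit} of a loop by a quantifier over its iterations is standard, see, e.g., \cite{klw,arrays}.
The closest formulation to ours is that of Frohn and Giesl \cite[Def.~2]{loat}, who define sound conditional acceleration techniques with such a quantifier.
They also use the three techniques of Theorem~\ref{thm:nt} for both acceleration and non-termination.

Acceleration by monotonic decrease goes back to Kroening, Lewis, and Weissenbacher \cite{klw}, and metering functions were introduced in \cite{metering}.
For guards with three monotonic parts, the explanation after \cite[Thm.~7]{fmcad} already propagates each part along the orbit, much as we do for Theorem~\ref{thm:monotonic}.

Finally, establishing assertions one after another, each with the help of its predecessors, is the incremental proof method of Manna and Pnueli \cite{mp}.
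What we call persistence is the induction step of \emph{relative induction}, which also underlies IC3 \cite{sb}.
Lemma~\ref{lem:persist} is the usual justification of that method, and we claim no novelty for it.

\section{Conclusion}
\label{sec:conclusion}

We proved the correctness of the acceleration and non-termination calculi of Frohn and Fuhs by one case distinction on a fixed orbit, and we derived their individual techniques in a few lines each.
The proof of Theorem~\ref{thm:main} uses no fact about loops other than \eqref{eq:orbit}.
In particular, it uses no arithmetic, so it applies unchanged to total deterministic updates on any set of states.
It does rely on the start value determining the orbit, and we have not addressed non-deterministic loops.

\end{document}
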